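# A Runge Phenomenon in Nonparametric Steady-State Learning for Output Regulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks how far the polynomial steady-state assumption in the Hankel-matrix learning regulator of Wang, Guay, and Braatz can be relaxed by raising the model order $n=2m$. The steady-state input is periodic, with zero mean and nonzero Fourier coefficients $c_k$. Two sharp thresholds are obtained.

The first concerns the unit-bandwidth filters of that work, a fundamental frequency above one, and coefficients with $|c_{k+1}/c_k|=O(1/k)$. For every fixed learning gain, the error in the learned input is $|c_{m+1}|(m!)^2L^m$ up to polynomial factors, where $L\approx7.10$. In particular, a biased sine nonlinearity causes factorial divergence.

The second concerns the limit of vanishing learning gain and coefficients with $|c_k|=\mathrm e^{-\gamma k+o(k)}$. If $\gamma$ is below a constant $\gamma_*\approx0.92$, the error diverges exponentially for every sequence of filters with bounded poles. If $\gamma>\gamma_*$, it tends to zero for the unit-bandwidth filters.

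For single and double integrators, this error determines the tracking error in the limit of high stabilizing gain.

## I. Introduction

Output regulation requires a controller to reproduce the input that keeps the tracking error at zero. For linear plants, a copy of the exosystem generates this input [2]. When the frequencies are unknown, a canonical internal model can be tuned adaptively [3], [4]. The generic internal model of [5] uses a stable linear filter followed by a nonlinear mapping, but that mapping is hard to construct.

Wang, Guay, and Braatz [1], building on [6], learn the mapping online. They arrange the $2n$ filter states in a Hankel matrix, and a gradient flow recovers the differential equation of order $n$ satisfied by the steady-state input. Their theorem assumes that this input is polynomial in the exosystem state, so that it has finitely many harmonics. The sequel [7] keeps the assumption. It fails, for example, when the generator model in [1] must follow an oscillating angle. Since the method is nonparametric, one may expect a larger $n$ to give a better approximation in such cases.

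Earlier results encourage this expectation. An undersized regression-based internal model leaves an error that can be reduced by a design parameter [8]. For identification-based regulators with a fixed model set, the error is bounded in terms of the best prediction error [9]. When the period is known, adding oscillators removes further harmonics from the error [10]. I know of no earlier result on the Hankel learner as its order tends to infinity.

This article shows that the expectation is false and locates the thresholds. Theorem 1 treats a fixed learning gain, the filters of [1], a fundamental frequency above their pole radius, and factorially decaying harmonics. The critical decay is $L^{-k}(k!)^{-2}$, much faster than that produced by a biased sine. Theorem 2 treats arbitrarily slow learning and exponentially decaying harmonics. Convergence then requires a sufficiently wide strip of analyticity, as in Runge's example for interpolation [11]. Runge's own function is on the divergent side. In both settings, a suitable frozen parameter would make the error of the same internal model tend to zero, so the learning law is responsible.

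The first theorem rests on the parameter ripple of gradient algorithms, a familiar effect in adaptive filtering [12]. The second uses the constrained equilibrium method for discrete orthogonal polynomials, due to Rakhmanov [13] and Dragnev and Saff [14]. Writing the limiting measure as a mixture of arcsine laws follows [15], [16]. The versions needed here are proved below.

Section II formulates the problem, Section III proves the thresholds, Section IV gives examples, and Section V concludes.

**Notation:** $|\cdot|$ is the Euclidean or operator norm, $\|\cdot\|$ is the root-mean-square norm over a period, $D=d/dt$, and $\imath^2=-1$. Positive constants $c,C$ may change between lines and do not depend on $m$ or on summation indices. The relation $f\asymp g$ means $cg\le f\le Cg$. Asymptotic estimates hold for sufficiently large $m$.

## II. Problem Formulation and Preliminaries

### A. Generic Internal Model and Learning Law

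Let $n=2m$, and let $P$ be a real monic Hurwitz polynomial of degree $2n$. Let $M$ be its companion matrix and $N=\mathrm{col}(0,\dots,0,1)$. The internal model, learning law, and output mapping of [1] are

$$
\begin{aligned}
\dot\eta&=M\eta+N\hat x_2,\\
\dot{\hat a}&=-\kappa\,\Theta(\eta)^\top\big[\Theta(\eta)\hat a+\mathrm{col}(\eta_{n+1},\dots,\eta_{2n})\big],\\
\chi(\eta,a)&=[1,0,\dots,0]\,P(\Phi(a))\,\mathrm{col}(\eta_1,\dots,\eta_n).
\end{aligned}\tag{1}
$$

Here $\kappa>0$, $\Theta(\eta)=(\eta_{i+j-1})_{i,j=1}^n$, and $\Phi(a)$ is the companion matrix of $p_a(s)=s^n+\sum_{j=1}^na_js^{j-1}$. The signal $\hat x_2$ is a filtered control input, or the control input itself for relative degree one.

Throughout, the steady state of $\hat x_2$ is a real smooth signal

$$
d(t)=\sum_{k\ne0}c_k\mathrm e^{\imath\omega_kt},\qquad \omega_k=k\sigma,\quad\sigma>0,\quad c_k\neq0 .
$$

Let $\xi$ be the periodic solution of $P(D)\xi=d$, with Fourier coefficients $\xi_k=c_k/P(\imath\omega_k)$. The steady state of $\eta$ is $\eta^\star=\mathrm{col}(\xi,\dots,\xi^{(2n-1)})$. Write $\Theta=\Theta(\eta^\star)$ and

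$$
\varepsilon_j(a)=\xi^{(n+j)}+\sum_{l=1}^na_l\xi^{(j+l-1)},\qquad 0\le j\le n .
$$

At $\eta=\eta^\star$, the bracket in (1) is $\varepsilon(\hat a)$, where $\varepsilon=\mathrm{col}(\varepsilon_0,\dots,\varepsilon_{n-1})$. For constant $a$, its mean square is

$$
J(a)=\sum_{k\ne0}|\xi_k|^2W(\omega_k)|p_a(\imath\omega_k)|^2,\qquad W(\omega)=\sum_{j=0}^{n-1}\omega^{2j}.
$$

This strictly convex quadratic has a unique minimizer $a^*$.

Divide $P=q_ap_a+R_a$, with $\deg R_a<n$ and $q_a(s)=\sum_{j=0}^nq_j(a)s^j$. The Cayley–Hamilton theorem gives $\chi(\eta^\star,a)=R_a(D)\xi$. Hence, pointwise in time,

$$
d-\chi(\eta^\star,a)=\sum_{j=0}^nq_j(a)\varepsilon_j(a).\tag{2}
$$

**Lemma 1.** *With $\eta=\eta^\star$, the learning law has a globally exponentially stable periodic solution $\hat a_\kappa=\bar a+\tilde a$, where $\bar a$ is its mean. If $B=\max_t|\Theta(t)|$, then for every constant $a$,*

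$$
\|\dot{\tilde a}\|\le\kappa B\sqrt{J(a)},\qquad
\max_t|\tilde a|\le\frac{2\pi\kappa B}{\sigma}\sqrt{J(a)},\qquad
\sqrt{J(\bar a)}\le\Big(1+\frac{2\pi\kappa B^2}{\sigma}\Big)\sqrt{J(a)} .
$$

*In particular, $\hat a_\kappa\to a^*$ uniformly as $\kappa\to0$.*

*Proof.* The norm of a solution of $\dot x=-\kappa\Theta^2x$ is nonincreasing. If it is unchanged over a period, then $x$ is constant and $\Theta x\equiv0$. A polynomial of degree below $n$ then vanishes at every $\imath\omega_k$, so $x=0$. The period map is therefore a strict contraction.

Averaging the derivative of $|\hat a_\kappa-a|^2$ gives $\|\varepsilon(\hat a_\kappa)\|^2=\langle\varepsilon(\hat a_\kappa),\varepsilon(a)\rangle$, so $\|\varepsilon(\hat a_\kappa)\|\le\sqrt{J(a)}$. The first bound follows, and the second follows by integration. For the third, use $\varepsilon(\bar a)=\varepsilon(\hat a_\kappa)-\Theta\tilde a$. ∎

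### B. Problem and Assumptions

Define the *learning residual* and its size by

$$
\Delta=d-\chi(\eta^\star,\hat a_\kappa),\qquad E_m(\kappa)=\|\Delta\|.
$$

Set $\hat a_0=a^*$, so that $E_m(0)=\lim_{\kappa\to0}E_m(\kappa)$.

**Problem 1.** Determine when $E_m(\kappa)\to0$ as $m\to\infty$.

**Assumption 1.** The roots of $P$ lie in a disc $|s|\le\ell$ that does not depend on $m$.

**Assumption 2.** $|P(\imath\omega)|^2=1+\omega^2+\dots+\omega^{4n}$.

Assumption 2 implies Assumption 1 with $\ell=1$. Up to rounding, it describes the filters listed in the generator and levitation examples of [1].

### C. Error Dynamics

The residual is defined for any relative degree. To relate it to tracking, consider $e^{(r)}=u-g(v)$, where $r\in\{1,2\}$ and $v$ is a harmonic oscillator.

As in [1], the controller uses a smooth compactly supported version $\chi_s$ of $\chi$. Take its cutoff large enough that $\chi_s=\chi$ near the orbit $(\eta^\star,\hat a_\kappa)$. For $r=1$, let $u=\hat x_2=-k^*e+\chi_s$. For $r=2$, the design of [1] with a constant gain function is

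$$
\begin{aligned}
\dot{\hat x}_1&=\hat x_2-\lambda_1\hat x_1,\qquad \dot{\hat x}_2=u-\lambda_2\hat x_1,\qquad \zeta=\hat x_2+k^*e-\chi_s,\\
u&=-e-(1+k^{*2}/2)\zeta-k^*(\zeta-k^*e)+\lambda_2\hat x_1+\dot\chi_s ,
\end{aligned}
$$

with $\lambda_1,\lambda_2>0$.

**Lemma 2.** *Fix $m$ and $\kappa>0$. As $k^*\to\infty$, every closed-loop solution satisfies*

$$
\limsup_{t\to\infty}|k^*e+\Delta|=O(1/k^*).
$$

*With $\chi_s$ replaced by zero, the same holds with $d$ in place of $\Delta$.*

*Proof.* For $r=2$, let $\bar x$ be the deviation of $\mathrm{col}(e,\dot e)-\hat x$ from its steady state. Let $A$ be the Hurwitz matrix of the $\hat x$-filter, and put $\delta=\chi_s-d+\bar x_2$. Then

$$
\dot e=-k^*e+\zeta+\delta,\qquad
\dot\zeta=-(1+k^{*2}/2)\zeta-e+k^*\delta,\qquad
\dot{\bar x}=A\bar x+\mathrm{col}(\lambda_1,\lambda_2)e .
$$

For $r=1$, keep the first equation and set $\zeta=0$, $\bar x=0$. The signal $\chi_s-d$ is bounded, and every loop gain is $O(1/k^*)$. By the small-gain theorem, $e,\zeta,\bar x$ are ultimately $O(1/k^*)$.

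The variable $\bar\eta=\eta-\eta^\star-Ne$ satisfies $\dot{\bar\eta}=M\bar\eta+MNe-N\bar x_2$. Thus $\eta-\eta^\star$ is ultimately $O(1/k^*)$. By the exponential stability in Lemma 1, so is $\hat a-\hat a_\kappa$. Consequently, $y=k^*e+\Delta$ eventually satisfies $\dot y=-k^*y+O(1)$. The case $\chi_s=0$ is identical. ∎

Thus $E_m(\kappa)/\|d\|$ is the high-gain limit of the ratio between the tracking errors with and without the internal model.

## III. Main Results

### A. Amplification by the Output Mapping

The learning law weights the errors $\varepsilon_0,\dots,\varepsilon_{n-1}$ equally, whereas (2) weights them by $q_j$. The next two lemmas measure this mismatch.

Given $0<z_1\le\dots\le z_m$ with $z_m\ge m$, let $q$ be the quotient of $P$ by $p(s)=\prod_i(s^2+\sigma^2z_i^2)$. Define

$$
F(y)=\prod_{i=1}^m\Big(1-\frac{z_i^2}{y^2}\Big),\qquad
\frac1{F(y)}=\sum_{j\ge0}h_jy^{-2j},\qquad
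\theta^2=\frac{h_m}{h_{m-1}},\qquad Q=\sigma^nh_m .
$$

**Lemma 3.** *Under Assumption 1, $z_m\le\theta\le\sqrt m\,z_m$, and:*

(a) $h_m\le\inf_{y>z_m}y^n/F(y)\le3(m+1)h_m$.

(b) $|q_l|\le CQ(\sigma\theta)^{-l}$ *for all $l$.*

(c) *For fixed $x_0<1$ and $1\le k\le x_0\theta$,*

$$
|\mathrm{Re}\,q(\imath\omega_k)|+(\theta/k)\,|\mathrm{Im}\,q(\imath\omega_k)|\ge cQ .
$$

(d) *For $k>z_m$,* $|q(\imath\omega_k)p(\imath\omega_k)|\le C|P(\imath\omega_k)|$.

*Proof.* The sequence $h_j$ is a convolution of geometric sequences, so it is log-concave. Together with $h_m\ge z_m^2h_{m-1}$, this gives $z_m^2\le\theta^2\le h_1$. It also gives $h_j\le h_m\theta^{2(j-m)}$ for all $j$. Summing at $y^2=\theta^2(1+1/m)$ proves the upper bound in (a). The lower bound keeps one term of the series.

Put $\tau_i=h_{m-i}\theta^{2i}/h_m\in[0,1]$, with $\tau_i=0$ for $i>m$. The numbers $j!h_j$ are the moments of a sum of independent exponential variables with means $z_i^2$, so they are log-convex. Hence $h_j/h_{j-1}\le(m/j)\theta^2$ for $j\le m$, and $\tau_i\to1$ for each fixed $i$.

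Write $P(s)=\sum_jP_js^{2n-j}$. Assumption 1 gives $|P_j|(\sigma m)^{-j}\le(4\ell/\sigma)^j/j!$. Expanding $P/p$ at infinity yields

$$
q_l=(-1)^mQ\,(\imath\sigma\theta)^{-l}\sum_{j\equiv l\ (\mathrm{mod}\ 2)}P_j(\imath\sigma\theta)^{-j}\tau_{(j+l)/2},
$$

which proves (b).

Let $x=k/\theta$ and $\Omega=P(\imath\sigma\theta)/(\imath\sigma\theta)^{2n}$. Then $|\Omega|\ge(1-\ell/(\sigma m))^{2n}\ge c$. By dominated convergence, uniformly for $x\le x_0$, the real and imaginary parts of $(-1)^mq(\imath\omega_k)/Q$ are

$$
\frac{\mathrm{Re}\,\Omega}{1-x^2}+o(1)\qquad\text{and}\qquad x\Big(\frac{\mathrm{Im}\,\Omega}{1-x^2}+o(1)\Big).
$$

This proves (c). For $k>z_m$, the same expansion gives $|q(\imath\omega_k)|\le C\omega_k^n/F(k)$. Also, $|p(\imath\omega_k)|=\omega_k^nF(k)$ and $|P(\imath\omega_k)|\ge c\omega_k^{2n}$. This proves (d). ∎

Let $y_0>1$ be the unique solution of $y\log\frac{y+1}{y-1}=4$, and set

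$$
L=\frac{4y_0^4}{\mathrm e^2(y_0^2-1)}\approx7.10 .
$$

**Lemma 4.** *If $z_i=i$ for all $i$, then*

$$
(1+c)m\le\theta\le\sqrt2\,m,\qquad \frac{\theta^n}{F(\theta)}\le C\sqrt m\,h_m,\qquad h_m=m^{2m}(L/4)^m\,m^{O(1)}.
$$

*Proof.* Newton's identity for $h_m$ reads

$$
1=\sum_{j\ge1}\tau_j\,\frac1m\sum_{i=1}^m(i/\theta)^{2j}.
$$

It implies $1\le\sum_{j\ge1}(m/\theta)^{2j}$, so $\theta\le\sqrt2m$. If $\theta/m\to1$ along a subsequence, Fatou's lemma would give $1\ge\sum_{j\ge1}1/(2j+1)$, which is false.

The numbers $h_j\theta^{-2j}F(\theta)$ form the distribution of a sum of $m$ independent geometric variables. Its variance is $O(m)$, and $m$ is a mode. By Chebyshev's inequality, the mass at $m$ is at least $c/\sqrt m$. This is the second claim.

For $y\ge1+c$, comparison of a sum with an integral gives

$$
\frac{(my)^n}{F(my)}\asymp m^{2m}\mathrm e^{m\psi(y)},\qquad \psi(y)=2\log y-\int_0^1\log(1-t^2/y^2)\,dt .
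$$

Since $y\psi'(y)=4-y\log\frac{y+1}{y-1}$, the minimum is $\psi(y_0)=\log(L/4)$. Lemma 3(a) and the second claim finish the proof. ∎

**Remark 1.** Let $a^0$ be the coefficient vector of $p^0(s)=\prod_{k=1}^m(s^2+\omega_k^2)$. By Lemma 3(d), freezing the parameter at $a^0$ gives a residual of at most $C(\sum_{k>m}|c_k|^2)^{1/2}$. The internal model is therefore able to approximate $d$ at the rate of its Fourier series.

### B. Learning with a Fixed Gain

**Theorem 1.** *Let Assumption 2 hold, let $\sigma>1$, and suppose that $|c_{k+1}|\le C_0|c_k|/k$ for all $k\ge1$. For every fixed $\kappa>0$,*

$$
E_m(\kappa)=|c_{m+1}|\,(m!)^2L^m\,m^{O(1)} .
$$

*Hence $E_m(\kappa)\to0$ if $\limsup_k(|c_k|(k!)^2)^{1/k}<1/L$, and $E_m(\kappa)$ is unbounded if this upper limit exceeds $1/L$.*

*Proof.* Take $z_i=i$ in Lemmas 3 and 4. Let

$$
b_k(a)=\xi_k(\imath\omega_k)^{n-1}p_a(\imath\omega_k)
$$

be the Fourier coefficients of $\varepsilon_{n-1}(a)$, and put $H=|b_{m+1}(a^0)|$. Since $\sigma>1$,

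$$
|\xi_k|\asymp|c_k||\omega_k|^{-2n},\qquad J(a)\asymp\sum_k|b_k(a)|^2,\qquad |\xi^{(i)}|\le C\sigma^{i-2n}\quad(i\le2n).\tag{3}
$$

In particular, $\Theta$ and $\dot\Theta$ are bounded independently of $m$.

For $k>m$, we have $|p^0(\imath\omega_k)|=\sigma^n(k+m)!/(k\,(k-m-1)!)$. Therefore

$$
H\asymp\frac{|c_{m+1}|(2m+1)!}{(m+1)^{2m+2}},\qquad \frac{|b_{k+1}(a^0)|}{|b_k(a^0)|}\le\frac C{k-m}.\tag{4}
$$

Thus $J(a^0)\le CH^2$, and $H$ decays faster than any exponential. Lemma 1 gives

$$
\sqrt{J(\bar a)}+\|\dot{\tilde a}\|+\max_t|\tilde a|\le CH.\tag{5}
$$

By (4), Lemma 4, and Stirling's formula, it suffices to prove

$$
c\,m^{-2}h_mH\le E_m(\kappa)\le Ch_mH.\tag{6}
$$

*Step 1: The learned polynomial.* Partial fractions give

$$
\frac{p_{\bar a}(s)}{p^0(s)}=1+\sum_{1\le|k|\le m}\frac{\varrho_k}{s-\imath\omega_k},\qquad
|\varrho_k|\asymp\frac{|b_k(\bar a)|}{N_{|k|}},\tag{7}
$$

where $N_k=|c_k|k^{-n-2}(m+k)!(m-k)!$. We have $H\le CN_m$. Since $(m/k)(1+1/k)^{-2m}\le1$, we also have $N_{k+1}/N_k\le2C_0/(m-k)$ for $k<m$. Hence

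$$
|\varrho_k|\le C\,\frac{|b_k(\bar a)|}H\,\frac{(2C_0)^{m-|k|}}{(m-|k|)!}.\tag{8}
$$

By (5), $\sum_k|\varrho_k|\le C$. It follows that $p_{\bar a}/p^0=1+O(1/m)$ on $|s|\ge\sigma\theta$. In that region $|p^0(s)|\ge c^m|s|^n$, so (5) also gives $|p_{\hat a_\kappa}-p_{\bar a}|\le C^mH|p^0|$.

On $|s|=\sigma\theta$, Lemma 4 gives $|P/p^0|\le C\sqrt m\,Q$. Cauchy's estimate for the Laurent coefficients of $P/p_a$ now yields

$$
\begin{aligned}
|q_l(\bar a)-q_l(a^0)|&\le Cm^{-1/2}Q(\sigma\theta)^{-l},\\
|q_l(\hat a_\kappa)-q_l(\bar a)|&\le C^mH\,Q(\sigma\theta)^{-l}.
\end{aligned}\tag{9}
$$

So Lemma 3(b) holds for $q_{\bar a}$ and $q_{\hat a_\kappa}$. Passing from $a^0$ to $\bar a$ changes the real part of $q(\imath\sigma)$ by $o(Q)$ and its imaginary part by $o(Q/\theta)$. Lemma 3(c) then gives

$$
|q_{\bar a}(\imath\sigma)|\ge cQ/m.\tag{10}
$$

*Step 2: The upper bound.* Every frequency has modulus at least $\sigma$. Thus (3) and (5) imply $\|\varepsilon_j(\hat a_\kappa)\|\le C\sigma^{j-n}H$ for $j<n$.

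For $|k|>\theta$, Step 1 gives $|b_k(\bar a)|\le2|b_k(a^0)|$. Together with (3)–(5), this implies $\|\varepsilon_n(\hat a_\kappa)\|\le CmH$. Substitution in (2) gives

$$
E_m(\kappa)\le Ch_mH\sum_{j<n}\theta^{-j}+CmH\le Ch_mH .
$$

*Step 3: The dominant term.* Consider the Fourier coefficients of $\Delta$ at the indices $m+j$, with $j\in\mathbb Z$ fixed. Let $V_k=\mathrm{col}(1,\imath\omega_k,\dots,(\imath\omega_k)^{n-1})$. By (2),

$$
\Delta=q_{\bar a}(D)p_{\bar a}(D)\xi
+\sum_{k\ne0}\xi_kq_{\bar a}(\imath\omega_k)\mathrm e^{\imath\omega_kt}V_k^\top\tilde a
+\sum_{l<n}\big(q_l(\hat a_\kappa)-q_l(\bar a)\big)\varepsilon_l(\hat a_\kappa).
$$

Recall that $m^{2m}\le h_m\le(Cm)^{2m}$. The coefficient of the first term at $m+j$ is therefore at most $C^mH$. The last term has norm at most $C^mh_mH^2$, by (9). By Lemma 3(b), the terms with $|k|\ge2$ in the middle sum total at most

$$
Ch_mH\sum_{|k|\ge2}|c_k|\sum_{l=0}^n|k|^{l-n}\theta^{-l}\le Cm2^{-n}h_mH .
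$$

All three bounds are $o(m^{-2}h_mH)$. What remains is

$$
2S\,\mathrm{Re}\big(\mathrm e^{\imath(\sigma t+\phi_m)}Y\big),\qquad Y=(\imath\sigma)^{1-n}V_1^\top\tilde a,\tag{11}
$$

where $\phi_m\in[0,2\pi]$ and, by (10), $S\ge ch_m/m$.

*Step 4: The dominant term does not cancel.* Put $f=\mathrm{col}(f_0,\dots,f_{n-1})=(\imath\sigma)^{1-n}\Theta V_1$. By (3), $|f_l|+|\dot f_l|\le C\sigma^{l-n}$. The learning law gives

$$
\dot Y=-\kappa f_{n-1}\varepsilon_{n-1}(\bar a)-\kappa Z,\qquad
Z=\sum_{l\le n-2}f_l\varepsilon_l(\bar a)+f^\top\Theta\tilde a.\tag{12}
$$

Since $\dot\varepsilon_l(\bar a)=\varepsilon_{l+1}(\bar a)$, estimate (5) gives $\|\dot Z\|\le CH$. The coefficients of $Z$ and of its conjugate at $m+j$ are thus $O(H/m)$.

Suppose that $m^2E_m(\kappa)/(h_mH)\to0$ along a subsequence. By compactness, we may assume that $\phi_m\to\phi$, that $f_{n-1}\to f_\infty$ uniformly, and that

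$$
\mathrm e^{-\imath m\sigma t}\varepsilon_{n-1}(\bar a)/H\rightharpoonup g_\infty\quad\text{weakly in }L^2 .
$$

Evaluating (7) at $s=\imath\omega_{m+1}$ and using (8) gives

$$
1\le\frac{|b_{m+1}(\bar a)|}H+C\sum_{j=0}^{m-1}\frac{|b_{m-j}(\bar a)|}H\,\frac{(2C_0)^j}{j!}.
$$

Dominated convergence shows that $g_\infty\ne0$.

For $k\ne0$, the $k$th coefficient of $f_{n-1}$ is $\xi_k(\imath\omega_k)^{2n-2}\sum_{l<n}(-\sigma\omega_k)^{-l}$. Hence the coefficients $\varphi_k$ of $f_\infty$ satisfy $|\varphi_k|\asymp|c_k|/k^2$. The function

$$
\Upsilon=2\,\mathrm{Re}\big(\mathrm e^{\imath(\sigma t+\phi)}f_\infty\big)
$$

is therefore real analytic. Its coefficient at $k+1$ has modulus at least $|\varphi_k|-|\varphi_{-k-2}|$, which is positive for large $k$. Thus $\Upsilon\neq0$ almost everywhere, and $\Upsilon g_\infty\ne0$.

By (11) and (12), the coefficient of $m\Delta/(SH)$ at $m+j$ tends to the $j$th coefficient of $(\imath\kappa/\sigma)\Upsilon g_\infty$. Some such coefficient is nonzero. Since $S\ge ch_m/m$, this contradicts the choice of the subsequence and proves (6). ∎

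### C. Arbitrarily Slow Learning

Letting $\kappa\to0$ removes the ripple $\tilde a$. A second source of error remains, because the minimizer of $J$ places its roots slightly off the true harmonics.

For $0<\beta<1$ and $s\ge0$, define

$$
G(s)=2\,\mathrm{arsinh}\sqrt{\frac{\mathrm{dist}(s^2,[\beta^2,1])}{1-\beta^2}} .
$$

This is the Green function of $[\beta^2,1]$, evaluated at $s^2$. Let $X=\cos^2\phi+\beta^2\sin^2\phi$, with $\phi$ uniform on $[0,\pi/2]$. The classical formula for the arcsine law is

$$
\mathbb E\log|s^2-X|=G(s)+\log\frac{1-\beta^2}4.\tag{13}
$$

Given $\gamma>0$, choose $\beta$ so that

$$
\gamma=\frac{\int_0^\beta G(s)\,ds}{\mathbb E\sqrt X}=\frac{\int_0^1G(\beta s)\,ds}{\mathbb E\sqrt{X/\beta^2}}.\tag{14}
$$

In the last fraction, the numerator increases with $\beta$ and the denominator decreases. The fraction runs from $0$ to $\infty$, so $\beta$ is unique. Set

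$$
\Lambda(\gamma)=\sup_{t\ge1}\Big[2\log t-\frac1t\int_1^tG\Big]-\max_{0<t\le\beta}\Big[2\log t+\frac1t\int_0^tG\Big].\tag{15}
$$

Both terms are continuous in $\beta$. The supremum is finite, nonnegative, and nonincreasing, while the maximum increases strictly from $-\infty$ to $\infty$. Hence $\Lambda$ is strictly decreasing and has a unique zero $\gamma_*$. Numerically, $\gamma_*\approx0.92$. No proof below uses this value.

**Theorem 2.** *Let $\sigma>0$ and $|c_k|=\mathrm e^{-\gamma k+o(k)}$, with $\gamma>0$. Under Assumption 1,*

$$
\liminf_{m\to\infty}\frac1m\log E_m(0)\ge\Lambda(\gamma).
$$

*Under Assumption 2,*

$$
\limsup_{m\to\infty}\frac1m\log E_m(0)\le\max\{\Lambda(\gamma),-\gamma\}.
$$

*Thus, if $\gamma<\gamma_*$, the residual diverges exponentially for all filters with bounded poles. If $\gamma>\gamma_*$, it tends to zero exponentially under Assumption 2.*

*Proof.* The even and odd parts of $p_a$ contribute separately to $J$, so $p_{a^*}$ is even. Write $p_{a^*}(\imath\sigma y)=(\imath\sigma y)^nF(y)$. Then

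$$
J^*:=J(a^*)=\sum_{k\ge1}\mu_kF(k)^2,\qquad \mu_k=\frac{2|c_k|^2W(\omega_k)\omega_k^{2n}}{|P(\imath\omega_k)|^2}.
$$

Assumption 1 gives $\mu_k\ge C^{-m-k}$ for all $k$. For each fixed $\delta>0$, it also gives $\mu_k=\mathrm e^{-2\gamma k+o(k)}$ uniformly for $k\ge\delta m$.

*Step 1: Orthogonality.* As a polynomial in $y^2$, $y^nF(y)$ is monic orthogonal for a positive measure on $\{k^2:k\ge1\}$. The zeros of such a polynomial are simple, lie inside the convex hull of the support, and are separated by support points [17]. So $F$ has the form used in Lemma 3, with $z_i>i$, and each interval $[k,k+1]$ contains at most one $z_i$.

The normal equations state that $\sum_j\mu_jF(j)T(j)=0$ for every polynomial $T$ in $y^{-2}$ of degree at most $m$ with zero constant term.

Let $\mathcal Z_k$ be the set of zeros with $|z_i-k|<1/2$. It has at most two elements. Let $F_k$ be $F$ with their factors removed. If $\mathcal Z_k\ne\emptyset$, the choice $T=y^{-2|\mathcal Z_k|}F_k$ gives

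$$
\mu_kF(k)F_k(k)=-k^{2|\mathcal Z_k|}\sum_{j\ne k}\frac{\mu_jF(j)^2}{\prod_{z\in\mathcal Z_k}(j^2-z^2)}.\tag{16}
$$

Each denominator has modulus at least one. Whether or not $\mathcal Z_k$ is empty, we obtain

$$
\mu_k|F(k)F_k(k)|\le k^4J^*.\tag{17}
$$

Next, let $F^-=F/(1-z_m^2/y^2)$. The choice $T=F-F^-$ gives

$$
J^*=\sum_k\mu_k(1-z_m^2/k^2)F^-(k)^2\le\sum_{k>z_m}\mu_kF^-(k)^2\le\sum_{k>z_m}\mu_k.\tag{18}
$$

Lagrange interpolation of $y^nF(y)$ at $y^2=1,4,\dots,(m+1)^2$ gives

$$
1\le\sum_{k=1}^{m+1}\frac{2k^{n+2}|F(k)|}{(m+1+k)!\,(m+1-k)!}\le C^m\max_{k\le m+1}|F(k)|.
$$

Hence $J^*\ge C^{-m}$, and (18) implies $z_m\le Cm$.

*Step 2: A comparison measure.* For a measure $\nu$, write $U_\nu(y)=\int\log|1-t^2/y^2|\,d\nu(t)$. Put $y_-=\mathbb E\sqrt X<1$ and $y_+=y_-/\beta$.

Let $\nu$ be the law of $y_-\tau/\sqrt X$, where $\tau$ is uniform on $[0,1]$ and independent of $X$. Its support is $[0,y_+]$. Its density equals one on $[0,y_-]$ and is smaller than one beyond $y_-$. With $U=U_\nu$ and $G_0=G(0)$, equations (13) and (14) give

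$$
U(y)=\frac y{y_-}\int_0^{y_-/y}G-G_0,\qquad
U(y)-\gamma y+G_0\ \begin{cases}>0,&0<y<y_-,\\=0,&y_-\le y\le y_+,\\<0,&y>y_+.\end{cases}\tag{19}
$$

We use the following elementary bound. Suppose that measures $\nu_m$ with a common compact support converge weakly to $\nu$. Then

$$
U_{\nu_m}(y)\le U(y)+o(1)\quad\text{uniformly for }y\ge\delta.\tag{20}
$$

To see this, truncate the logarithm from below and pass to the limit. The bounded density of $\nu$ allows the truncation to be removed uniformly.

Now use a trial polynomial whose $i$th zero is $m$ times the $i/m$ quantile of $\nu$. It vanishes at all positive integers $k\le y_-m$. Since $U$ is bounded above on $[y_-,\infty)$, (19) and (20) give

$$
J^*\le\mathrm e^{-2G_0m+o(m)}.\tag{21}
$$

*Step 3: The learned frequencies.* Let $\tilde\nu$ be a subsequential limit of the empirical measures of $z_i/m$. By Step 1, it is a compactly supported probability measure with density at most one. Along the subsequence,

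$$
\frac1m\log|F_k(k)|=U_{\tilde\nu}(k/m)+o(1)\quad\text{uniformly for }1\le k\le Cm.\tag{22}
$$

Indeed, the remaining zeros are at distance at least $1/2$ from $k$, with at most one between consecutive integers. Those within $\delta m$ of $k$ contribute $O(\delta\log(1/\delta))+o(1)$ to $m^{-1}\sum_i\log|(k^2-z_i^2)/m^2|$. Weak convergence handles the others.

Let $y>0$ belong to the support of $dt-\tilde\nu$. Every small interval around $y$, scaled by $m$, eventually contains more integers than zeros, by an amount proportional to $m$. So there are integers $k$ with $k/m\to y$ and $\mathcal Z_k=\emptyset$. From $\mu_kF(k)^2\le J^*$, (21), and (22), we get $U_{\tilde\nu}(y)\le\gamma y-G_0$. By (19), $U_{\tilde\nu}\le U$ at the positive points of $\Sigma=\mathrm{supp}(\nu-\tilde\nu)^+$.

The function

$$
x\mapsto\int\log|x-t^2|\,d(\tilde\nu-\nu)(t)
$$

is continuous on the Riemann sphere and vanishes at infinity. It is nonpositive on $\{y^2:y\in\Sigma\}$ and subharmonic on the connected complement of that set. By the maximum principle, it is identically zero. Hence $\tilde\nu=\nu$, and (22) holds with $U$ along the full sequence.

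Taking $y=y_+$ in the counting argument provides integers $j_m$ with

$$
j_m/m\to y_+,\qquad \mu_{j_m}F(j_m)^2=\mathrm e^{-2G_0m+o(m)}.\tag{23}
$$

Moreover, $z_m/m\to y_+$. Weak convergence gives the lower limit. If the upper limit exceeded $y_+$, then (18), (19), and (20) applied to $F^-$ would contradict (23). Lemma 3(a) and (20) now give

$$
\frac1m\log\frac{h_m}{m^{2m}}\to\Psi:=\min_{y\ge y_+}\,[2\log y-U(y)].\tag{24}
$$

*Step 4: The residual.* By (2), the $k$th Fourier coefficient of $\Delta$ satisfies

$$
|\Delta_k|=\mu_k|F(k)F_k(k)|\cdot\frac{|P(\imath\omega_k)|}{2W(\omega_k)}\cdot\frac{|q_{a^*}(\imath\omega_k)|}{\sigma^n}\cdot\frac1{|c_k|k^n|F_k(k)|}.\tag{25}
$$

Define $I(y)=-2G_0+\Psi+\gamma y-2\log y-U(y)$. Substituting $t=y_-/y$ in (19) and (24) shows that

$$
\sup_{0<y<y_-}I(y)=\sup_{0<y\le y_+}I(y)=\Lambda(\gamma).\tag{26}
$$

For the lower bound, fix $0<y<y_-$ and let $k=\lfloor ym\rfloor$. There is $c>0$ such that

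$$
\mu_jF_j(j)^2\ge\mathrm e^{(-2G_0+c)m}\qquad(1\le j\le k).
$$

For $j\le\delta m$ with $\delta$ small, this follows from (22), $\mu_j\ge C^{-m}$, and $U(0^+)=\infty$. For the other $j$, it follows from (22) and the strict inequality in (19).

Comparison with (21) shows that $\mathcal Z_k\ne\emptyset$. By (17), we also have $\mu_jF(j)^2\le\mathrm e^{(-2G_0-c)m+o(m)}$ for $j<k$. In the sum in (16), the terms with $j>k$ are positive and include $j_m$. By (23), they dominate the others. Therefore

$$
\mu_k|F(k)F_k(k)|\ge\mathrm e^{-2G_0m-o(m)}.
$$

The second factor in (25) is comparable to $m^2$. The third is at least $ch_m/\sqrt m$, by Lemma 3(c). Equations (22) and (24) give $|\Delta_k|\ge\mathrm e^{mI(y)-o(m)}$, and (26) proves the first assertion.

For the upper bound, Assumption 2 gives $|P(\imath\omega)|\le(1+\omega^2)W(\omega)$. For $k\le z_m$, Lemma 3(b) bounds the third factor in (25) by $Cmh_m$. Equations (17), (21), (22), (24), and (26) then give $|\Delta_k|\le\mathrm e^{m\Lambda(\gamma)+o(m)}$ uniformly. For $k>z_m>m$, Lemma 3(d) gives $|\Delta_k|\le C|c_k|$. Parseval's identity completes the proof. ∎

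**Corollary 1.** *Consider the closed loops of Section II-C, and divide the steady-state root-mean-square tracking error by the error without an internal model. For each $m$, let $k^*\to\infty$. The resulting ratio tends to infinity with $m$ in either of the following cases:*

1. *The hypotheses of Theorem 1 hold and $\liminf_k(|c_k|(k!)^2)^{1/k}>1/L$.*
2. *Assumption 1 holds, $|c_k|=\mathrm e^{-\gamma k+o(k)}$ with $0<\gamma<\gamma_*$, and the limit $\kappa\to0$ is taken after $k^*\to\infty$.*

*Proof.* Combine Lemmas 1 and 2 with Theorems 1 and 2. ∎

**Remark 2.** The classical linear parametrization [3] avoids this growth of the residual. Factor $P=P_1P_2$ into real monic polynomials of degree $n$, and use the output $(P-P_2p_a)(D)\xi$, which is linear in $\eta^\star$. Its residual $P_2(D)p_a(D)\xi$ is affine in $a$. Apply the gradient law to the square of this residual. The averaging identity in Lemma 1, with comparison vector $a^0$, bounds its norm by $C(\sum_{k>m}|c_k|^2)^{1/2}$ for every gain, under Assumption 1.

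## IV. Practical Examples

### A. A Virtual Synchronous Generator

The generator model in [1] is $0.1\ddot y+5\dot y+10\sin y=u+d_0$. Let the reference be $0.5+A\sin2\pi t$, with $0<A\le1$. Let the constant $d_0$ balance the mean electrical power.

By the Jacobi–Anger expansion, the $k$th harmonic of the steady-state control has modulus comparable to $(A/2)^k/k!$. The damping term prevents cancellation of the fundamental. The input filter multiplies each harmonic by a factor of modulus comparable to $1/k$. Under Assumption 2, Theorem 1 gives

$$
E_m(\kappa)=m!\,(LA/2)^m\,m^{O(1)} .
$$

The residual diverges for every fixed learning gain, however small the amplitude $A$.

### B. Runge's Nonlinearity

Consider

$$
\dot e=u-d,\qquad d=\frac1{1+25v_1^2}-\frac1{\sqrt{26}},\qquad v_1=\sin(\sigma t/2).
$$

This signal has zero mean and $|c_k|=\mathrm e^{-\gamma|k|}/\sqrt{26}$, where $\gamma=2\,\mathrm{arsinh}(1/5)<0.4$.

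Take $\beta=1/2$ in (14). Integration by parts gives

$$
\int_0^\beta G=\int_0^\beta\frac{2s^2\,ds}{\sqrt{(1-s^2)(\beta^2-s^2)}}\ge\frac\pi8,
$$

and $\mathbb E\sqrt X\le\sqrt{5/8}$. The corresponding decay rate thus exceeds $0.49$. At that rate, (15) gives $\Lambda\ge-2\log\beta-G(0)=\log(4/3)$.

Since $\Lambda$ is strictly decreasing, Theorem 2 gives $E_m(0)\ge(4/3)^m$ for all large $m$. This holds for every $\sigma>0$ and every sequence of filters with bounded poles.

## V. Conclusion

Raising the order of the Hankel learner does not remove the polynomial steady-state assumption. In the setting of Theorem 1, a fixed learning gain requires the harmonics to decay essentially as fast as $L^{-k}(k!)^{-2}$. In the setting of Theorem 2, arbitrarily slow learning relaxes the threshold to $\mathrm e^{-\gamma_*k}$, and no sequence of filters with bounded poles improves it.

These results concern signals outside the hypotheses of [1] and do not contradict its theorem. The closed-loop comparison is at equal stabilizing gain, and increasing that gain still reduces the absolute error. Filter bandwidths or learning gains that grow with the order are not covered, nor is fixed-gain learning outside the hypotheses of Theorem 1.
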